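\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbf{R}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\sech}{sech}

\title{The critical exponent $4/3$ for the energy of\\
one-dimensional bilinear quantum systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a given generic bilinear quantum system, no $L^p$ norm of the control with
$p>1$ bounds the energy. The controls that show this are tuned to the exact
spectrum. We determine which $L^p$ norms bound the energy when the static
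potential is not exactly known, for the Schr\"odinger equation on a bounded
interval with Dirichlet conditions and $C^4$ potentials. The critical exponent
is $4/3$. If the static potential is $V_0+sV_1$ with $V_1$ non-constant, then
every control in $L^p(0,\infty)$ with $1<p\leq 4/3$ keeps the energy bounded for
almost every $s$. Outside a small set of parameters in a given bounded range,
the bound depends on the control only through its norm. It is polynomial, with
an optimal exponent, for $p<4/3$, and exponential for $p=4/3$. Conversely, for
every non-constant control potential, one explicit control, which lies in $L^p$
for all $p>4/3$, produces a solution of unbounded energy for every static
potential.
\end{abstract}

\section{INTRODUCTION}

\subsection{Physical setting}

A quantum particle confined to an interval and driven by an external field obeys
\begin{equation}\label{eq:main}
\ii\,\partial_t\psi=-\partial_x^2\psi+V(x)\psi+u(t)W(x)\psi,
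\qquad \psi(t,0)=\psi(t,\pi)=0 .
\end{equation}
Here $V$ is the static potential, $W$ is the profile of the field, and the real
function $u$ is the control. This is one of the basic models of quantum control,
see \citet{BL}. It also describes the odd states of a molecule rotating in a
plane. The energy of a normalized state is
$\|\partial_x\psi\|^2+\int_0^\pi V|\psi|^2\,\dd x$.

In an experiment, $V$ is only known up to some error. For instance, an unknown
constant bias $s$ of the field replaces $V$ by $V+sW$.

\subsection{Energy of the system and size of the control}

\citet{BCCa} asked which $L^p$ norm of $u$ gives an a priori bound on the
energy. The $L^1$ norm does. They showed that no norm with $p>1$ does: in a
generic system, transitions between eigenstates can be made, to any precision,
at an arbitrarily small $L^p$ cost. This includes the $L^2$ norm, which is the
usual measure of the energy of the field.

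The cheap controls are long, weak and exactly resonant, so they require the
exact spectrum. This leaves open what a given control does to a system for which
it has not been tuned. We answer this question for \eqref{eq:main} with $C^4$
potentials. A control in $L^p$ with $1<p\leq4/3$ keeps the energy bounded for
\emph{almost every} $V$ on any line of potentials with non-constant direction.
For $p>4/3$ and non-constant $W$, a single control in $L^p$ gives solutions of
unbounded energy for \emph{every} $V$.

The exponent can be guessed as follows. A smooth change of $V$ moves all high
levels by nearly the same amount, and changes the gap between the levels $n$ and
$n+1$ by about $n^{-3}$. A resonant pulse of unit area and duration $n^3$ is
just short enough not to notice this change. Its cost $\int|u|^p$ is of order
$n^{3-3p}$, and the sum of these costs diverges exactly when $p\leq4/3$. The
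main work is to prove that no other control does better, whatever its amplitude,
its regularity, and the number of transitions it drives at once.

\subsection{Organization of the paper}

Section~\ref{sec:frame} recalls earlier work, states the two theorems, and
collects spectral estimates. The energy bound is proved in
Section~\ref{sec:upper} and its optimality in Section~\ref{sec:lower}.
Section~\ref{sec:example} treats the planar molecule with a biased field.

\section{SYSTEMS WITH AN UNCERTAIN POTENTIAL}\label{sec:frame}

\subsection{Framework}

Let $\cV=C^4([0,\pi],\R)$, let $\|\cdot\|$ be the norm of $L^2(0,\pi)$, and let
$\|u\|_p$ be the norm of $L^p(0,\infty)$. Controls are real valued. For
$V,W\in\cV$ and locally integrable $u$, the Dyson series defines the propagator
$\Upsilon^{u,V}_t$ of \eqref{eq:main}. It is unitary on $L^2$ and is an
isomorphism of $H^1_0$, since multiplication by $W$ is bounded on both spaces.
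We measure the growth of the energy by
\[
G(u,V)=\sup_{t\geq0}\ \sup_{\psi_0\in H^1_0\setminus\{0\}}
\frac{\|\partial_x\Upsilon^{u,V}_t\psi_0\|}{\|\partial_x\psi_0\|}
\in[1,\infty].
\]
This is a lower semicontinuous, hence measurable, function of $V$. It is finite
if and only if every solution of finite energy has bounded energy. Gronwall's
lemma gives
\begin{equation}\label{eq:L1}
G(u,V)\leq Ce^{C\|u\|_1}.
\end{equation}

The Dirichlet operator $H_V=-\partial_x^2+V$ has simple eigenvalues
$\lambda_1<\lambda_2<\cdots$. We denote by $\phi_n$ the real normalized
eigenfunctions with $\phi_n'(0)>0$, and we put
\[
w_{lm}=\langle\phi_l,W\phi_m\rangle,\qquad
\langle f\rangle=\frac1\pi\int_0^\pi f(x)\,\dd x .
\]

\subsection{Previous results}

Bounds such as \eqref{eq:L1} were developed for weakly coupled systems by
\citet{BCCb}. Bounds in terms of the total variation of the control are given by
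\citet{BCCc}. They hold for each individual system, and by \citet{BCCa} there is
no time-independent bound of this kind in terms of $\|u\|_p$ with $p>1$. For
potentials that are smooth in time and space, with bounded derivatives,
\citet{Bou} proved that Sobolev norms on the torus grow more slowly than any
power of $t$. No regularity in time is assumed here.

Estimates for almost every value of a parameter are classical in spectral
theory. \citet{CK} proved that the solutions of a stationary Schr\"odinger
equation with an $L^p$ potential, $p<2$, are bounded for almost every energy.
Their problem reduces to a $2\times2$ system with oscillating coefficients.
\citet{OSTTW} approached such systems through variation norms and Young
integration. We borrow from these works the combination of a Hausdorff--Young
inequality with a dyadic decomposition of time adapted to $|u|^p$.

The closest results for evolution equations are those of \citet{Den11,Den13}. He
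studied Sobolev norms on the circle, for rough time-dependent potentials and
generic values of a parameter that multiplies the kinetic term. In that setting
the gaps become more sensitive to the parameter at high energy. In ours they
become less sensitive, and the oscillatory integrals deteriorate with the level.
The exponent $4/3$ comes from this loss. To handle it we use an a priori
estimate in the spirit of the unbounded drivers of \citet{BG}.

On the constructive side, chirped pulses are a standard tool for robust
transitions. Rigorous results in finite dimension are due to \citet{LSR},
\citet{RABS} and \citet{LBS}, among others. We use the solvable pulse of
\citet{DK}, see also \citet{Hioe}.

\subsection{Statement of the results}

\begin{thm}\label{thm:upper}
Let $V_0,V_1,W\in\cV$ with $V_1$ non-constant, and let $1<p\leq4/3$. For every
bounded interval $\Sigma$ and every $\varepsilon>0$ there is a constant $C$ with
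the following property. For every $u\in L^p(0,\infty)$,
\begin{equation}\label{eq:upper}
G(u,V_0+sV_1)\leq
\begin{cases}
C\,(1+\|u\|_p)^{p/(4-3p)}&\text{if }p<4/3,\\[3pt]
C\exp\big(C\|u\|_{4/3}^{4/3}\big)&\text{if }p=4/3,
\end{cases}
\end{equation}
for all $s\in\Sigma$ outside a set of measure at most $\varepsilon$, which
depends on $u$. In particular, $G(u,V_0+sV_1)$ is finite for almost every
$s\in\R$.
\end{thm}

No non-resonance condition is required. The assumption on $V_1$ cannot be
dropped, since a constant potential only changes the phase of the solution.

\begin{thm}\label{thm:lower}
Let $W\in\cV$ be non-constant.
\begin{enumerate}
\item[(a)] There is a control $u$, depending only on $W$, such that
\[
|u(t)|\leq C(1+t)^{-3/4}\log^{7/4}(2+t),
\]
and such that for every $V\in\cV$ there are $\psi_0\in H^1_0$ and $c>0$ with
\[
\|\partial_x\Upsilon^{u,V}_t\psi_0\|^2\geq c\,(t/\log t)^{1/2}
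\quad\text{for all large }t.
\]
For any given $p>4/3$, it can be chosen with $\|u\|_p$ arbitrarily small.
\item[(b)] Let $R>0$ and $1<p\leq4/3$. There is $c>0$ such that, for every large
$b$, some control with $\|u\|_p\leq b$ satisfies
\[
G(u,V)\geq
\begin{cases}
c\,(b/\log b)^{p/(4-3p)}&\text{if }p<4/3,\\[3pt]
c\exp\big(c\,b^{4/7}\big)&\text{if }p=4/3,
\end{cases}
\]
for all $V\in\cV$ with $\|V\|_{C^4}\leq R$.
\end{enumerate}
\end{thm}

Thus the range of $p$ in Theorem~\ref{thm:upper} cannot be extended, the
exponent $p/(4-3p)$ cannot be lowered, and no polynomial bound holds at $p=4/3$.
For fields bounded by $C(1+t)^{-\alpha}$, the threshold is $\alpha=3/4$.

\subsection{Spectral estimates}

We use analytic perturbation theory \citep{Kato} and the classical estimates
\citep[Chapter~2]{PT}
\begin{equation}\label{eq:eigf}
\phi_n(x)=\sqrt{2/\pi}\,\sin nx+O(1/n),\qquad
\|\phi_n^{(j)}\|_\infty\leq Cn^j\quad(j=0,1,2),
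\end{equation}
which are uniform on bounded subsets of $\cV$. The next expansion is also
classical. We prove it because we need to differentiate it.

\begin{lem}\label{lem:asym}
Let $\kappa(V)=\frac14\big\langle(V-\langle V\rangle)^2-V''\big\rangle$.
Uniformly on bounded subsets of $\cV$,
\begin{equation}\label{eq:asym}
\lambda_n=n^2+\langle V\rangle+\kappa(V)\,n^{-2}+O(n^{-4}).
\end{equation}
If $V=V_0+sV_1$ with $s$ in a bounded interval, the first three derivatives in
$s$ of the remainder are also $O(n^{-4})$.
\end{lem}

\begin{proof}
It is enough to consider large $n$. We allow $V$ to be complex. Let
\[
k_1=\tfrac12(\langle V\rangle-V),\qquad
k_3=\tfrac12\big(\kappa(V)-k_1^2-\tfrac12k_1''\big),\qquad
k=n+\frac{k_1}{n}+\frac{k_3}{n^3}.
\]
Since $k_1$ and $k_3$ have mean zero, $\varphi=k^{-1/2}\sin\int_0^xk$ vanishes
at $0$ and $\pi$. It satisfies
\[
-\varphi''=\Big(k^2+\frac{k''}{2k}-\frac{3k'^2}{4k^2}\Big)\varphi
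=\big(n^2+\langle V\rangle-V+\kappa(V)n^{-2}+e_n\big)\varphi,
\qquad\|e_n\|_\infty\leq Cn^{-4}.
\]
So $n^2+\langle V\rangle+\kappa(V)n^{-2}$ is an eigenvalue of $H_{V-e_n}$.

Fix $R>\|V\|_\infty+2$. For large $n$ and every complex potential $U$ with
$\|U\|_\infty<R$, the operator $H_U$ has exactly one eigenvalue in the disc
$|\lambda-n^2|<R$, and this eigenvalue is holomorphic in $U$. By Cauchy's
estimates it is Lipschitz on the ball $\|U\|_\infty\leq R-1$, uniformly in $n$.
This proves \eqref{eq:asym} for complex $V$. The remainder is holomorphic in
$s$, and Cauchy's estimates bound its derivatives.
\end{proof}

Until the end of Section~\ref{sec:upper}, $V=V_0+sV_1$ with $V_1$ non-constant.
The eigenvalues and eigenfunctions are real analytic in $s\in\R$. We write
$l\sim m$ if $\lambda_m-\lambda_l$ does not depend on $s$. This is an
equivalence relation. For $l<m$ we define $\sigma_{lm}$, $\beta_{lm}$ and
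$\vartheta_{lm}(s)$ by
\[
\sigma_{lm}=\frac1{l^2}-\frac1{m^2},\qquad
\beta_{lm}=\frac{l}{m(m-l)^2},\qquad
\lambda_m-\lambda_l=m^2-l^2+\sigma_{lm}\vartheta_{lm}(s).
\]
Note that
\begin{equation}\label{eq:sigma}
\max\Big\{\frac{m-l}{m^3},\frac1{2l^3}\Big\}\leq\sigma_{lm}\leq1 .
\end{equation}

\begin{lem}\label{lem:good}
There is $n_*$ such that the class of every $n\geq n_*$ is $\{n\}$. Every real
number outside a countable set lies in a bounded open interval $S'$ on which the
following hold, with one constant $C$.
\begin{enumerate}
\item[(i)] For $l<m$, $\|\vartheta_{lm}\|_{C^3(S')}\leq C$. If moreover
$l\not\sim m$, then $|\vartheta_{lm}'|\geq1/C$.
\item[(ii)] For all $l,m$, $\|w_{lm}\|_{C^2(S')}\leq C$. For $l<m$,
$|w_{lm}|\leq C\beta_{lm}$.
\end{enumerate}
\end{lem}

\begin{proof}
The function $\kappa(s)=\kappa(V_0+sV_1)$ is a polynomial of degree exactly two.
By Lemma~\ref{lem:asym} and \eqref{eq:sigma},
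$\vartheta_{lm}=-\kappa+O(1/l)$ in $C^3$ on bounded intervals. The min-max
principle, with test functions supported near a minimum of $V_1$, gives
$\lambda_l(s)/s\to\min V_1<\langle V_1\rangle$ as $s\to+\infty$. Hence
$\lambda_l'-\langle V_1\rangle$ is not identically zero.

Let $s_0$ avoid the zeros of $\kappa'$, of all the functions
$\lambda_l'-\langle V_1\rangle$, and of all the functions $\lambda_m'-\lambda_l'$
with $l\not\sim m$. These zeros form a countable set. Near $s_0$, the lower
bound in (i) holds for all $m>l\geq n_1$ if $n_1$ is large, because
$\kappa'(s_0)\neq0$. For each $l<n_1$, $\lambda_m'-\lambda_l'$ converges locally
uniformly to $\langle V_1\rangle-\lambda_l'$. So the lower bound holds on a
smaller neighborhood whenever $m\geq n_*$, for some $n_*\geq n_1$. In
particular, such an $m$ is equivalent to no other index. Finitely many pairs
remain, and we shrink the neighborhood once more.

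On bounded intervals, $\lambda_m-\lambda_l\geq c(m^2-l^2)$. The eigenvalues are
thus uniformly separated, so the maps $s\mapsto\phi_n\in L^2$ are bounded in
$C^2$ uniformly in $n$. This gives the first part of (ii). For the second part,
let $\mathcal L=-\partial_x^2+V-\lambda_l$ and
$g=\mathcal L(W\phi_l)=-2W'\phi_l'-W''\phi_l$. Green's formula, used twice, gives
\[
(\lambda_m-\lambda_l)^2w_{lm}
=\langle\phi_m,\mathcal Lg\rangle-\big[\phi_m'g\big]_0^\pi .
\]
Since $\mathcal L\phi_l=0$ and $\mathcal L\phi_l'=-V'\phi_l$, the function
$\mathcal Lg$ is a combination of $\phi_l,\phi_l',\phi_l''$ with bounded
coefficients. By \eqref{eq:eigf} the right-hand side is $O(lm)$. Hence
$|w_{lm}|\leq Clm/(m^2-l^2)^2\leq C\beta_{lm}$.
\end{proof}

\section{PROOF OF THEOREM \ref{thm:upper}}\label{sec:upper}

We first estimate, on average over $s$, the action of the control on each
transition. We then combine these estimates into one measure of time, which
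depends on $s$. Finally we show that the energy grows at most exponentially in
this time.

\subsection{Interaction picture}

Put
\[
q=\frac{p}{p-1}\geq4,\qquad \gamma=3(p-1)\in(0,1],
\qquad\text{so that}\qquad \gamma(q-1)=3,\quad \frac\gamma p=\frac3q .
\]
Fix an interval $S'$ as in Lemma~\ref{lem:good}, a compact interval
$S\subset S'$, and $T>0$. All time intervals are contained in $[0,T]$. Constants
may depend on $p,S,S',V_0,V_1,W$. They do not depend on $u$, $T$, $s$, the
indices, or the integer $K_0$ introduced below. We write $F[I]$ for the increment
of a function $F$ over an interval $I$, and
\[
\tau(I)=\int_I|u(t)|^p\,\dd t .
\]

For each $s$, the basis $(\phi_n)$ identifies $L^2$ with $\ell^2$. Uniformly on
$S$, the norm of $H^1_0$ is equivalent to $(\sum n^2|a_n|^2)^{1/2}$. Split the
matrix of $W$ as $w^0+w^1$, where $w^0$ contains the entries with $l\sim m$. Let
$Y(t,t')$ be the propagator of the Hamiltonian
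$\operatorname{diag}(\lambda_n)+u(t)w^0$. It is unitary and preserves each
class. As all but finitely many classes are singletons, it is uniformly bounded
on $H^1_0$.

It therefore suffices to study $a(t)=Y(t,0)^*\psi(t)$, which solves
\begin{equation}\label{eq:inter}
\dot a=\dot Xa,\qquad
X(t)=-\ii\int_0^tu(t')\,Y(t',0)^*w^1Y(t',0)\,\dd t' .
\end{equation}
The matrix $X$ is skew-adjoint, and $X_{ml}=0$ if $l\sim m$. For $l<m$, every
entry $w_{m'l'}$ with $l'\sim l$ and $m'\sim m$ is $O(\beta_{lm})$, by
Lemma~\ref{lem:good}. Hence
\begin{equation}\label{eq:crude}
|\dot X_{ml}(t)|\leq C\beta_{lm}|u(t)| .
\end{equation}
We normalize the entries by setting $x_{lm}=X_{ml}/\beta_{lm}$ for $l<m$.

\subsection{Mean size of a transition}

\begin{lem}\label{lem:edge}
There are numbers $\nu(M)\geq0$, $M\in\N$, with
$\sum_M\nu(M)\leq C\|u\|_p^p$ and the following property. Let $l<m$ and
$0<h\leq2m^{-\gamma}$, and let $\cP$ be a family of disjoint intervals $J$ with
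$\tau(J)\leq h$. Then
\[
\sum_{J\in\cP}\int_S|x_{lm}[J]|^q\,\dd s
\leq Ch^{q-2}\Big(\frac{m^3}{m-l}\,\nu(m^2-l^2)+\|u\|_p^p\Big).
\]
\end{lem}

The sequence $\nu$ does not depend on $h$. This will allow us to use a different
mesh at each energy scale, which is needed at the endpoint $p=4/3$.

\begin{proof}
Let $t_k=2\pi k$ and $Q_k=[t_k,t_{k+1})$. We only consider the cells
$Q_k\subset[0,T]$ with $\tau_k=\tau(Q_k)>0$. Define
\[
\hat u_k(M)=\int_{Q_k}u(t)e^{\ii Mt}\,\dd t,\qquad
\nu(M)=\sum_k\tau_k^{2-q}|\hat u_k(M)|^q .
\]
The Hausdorff--Young inequality for Fourier series gives
$\sum_M|\hat u_k(M)|^q\leq C\tau_k^{q-1}$. Hence $\sum_M\nu(M)\leq C\|u\|_p^p$.

We may assume $l\not\sim m$. Write $M=m^2-l^2$, $\sigma=\sigma_{lm}$ and
$\vartheta=\vartheta_{lm}$. Let $\mathcal M$ be the space of matrices with rows
in the class of $m$ and columns in the class of $l$, with the Hilbert--Schmidt
norm. Its dimension is bounded, and equals one if $l\geq n_*$. The maps
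$\cR(t,t')E=Y(t,t')^*EY(t,t')$ are unitary on $\mathcal M$, and
$\cR(t,0)=\cR(t',0)\cR(t,t')$. The block of $w^1$ in $\mathcal M$ is a
combination of matrix units with coefficients $O(\beta_{lm})$. So it is enough
to prove the estimate with $x_{lm}[J]$ replaced by
\[
y(J)=\int_Ju(t)\,\cR(t,0)E\,\dd t ,
\]
where $E$ is a matrix unit of $\mathcal M$.

\emph{Step 1: dependence on $s$.}
Let $t'\leq t$ lie in $J\in\cP$. H\"older's inequality and \eqref{eq:sigma} give
\begin{equation}\label{eq:xi}
\xi:=\int_{t'}^t|u|\leq(t-t')^{1/q}h^{1/p}\leq C\big(\sigma(t-t')\big)^{1/q}.
\end{equation}
On the class of $l$, the matrix $\operatorname{diag}(\lambda_n-\lambda_l)$ does
not depend on $s$, and likewise for $m$. Differentiating Duhamel's formula twice
and using Lemma~\ref{lem:good}(ii), we obtain
\begin{equation}\label{eq:R}
\cR(t,t')=e^{\ii(M+\sigma\vartheta(s))(t-t')}\mathcal A(t,t'),\qquad
\|\mathcal A(t,t')\|_{C^2(S')}\leq C(1+\xi)^2 .
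\end{equation}

\emph{Step 2: discretization.}
The part of $J$ not covered by full cells has length at most $4\pi$. Therefore
\begin{equation}\label{eq:cells}
y(J)=\sum_{Q_k\subset J}\cR(t_k,0)c_k+O\big(\tau(J)^{1/p}\big),\qquad
c_k(s)=\int_{Q_k}u(t)\,\cR(t,t_k)E\,\dd t .
\end{equation}
We claim that
\begin{equation}\label{eq:ck}
\|c_k\|_{C^2(S')}\leq C\big(|\hat u_k(M)|+\sigma^{1/q}\tau_k^{1/p}\big).
\end{equation}
If $l<n_*$, then $\sigma$ is bounded below and this follows from \eqref{eq:R}.
If $l\geq n_*$, then
$\mathcal A(t,t_k)=\exp\big(\ii(w_{mm}-w_{ll})\int_{t_k}^tu\big)$. Since $M$ is
an integer, \eqref{eq:xi} then gives
$\cR(t,t_k)=e^{\ii Mt}\big(1+O(\sigma^{1/q})\big)$ in $C^2(S')$ for $t\in Q_k$.
This proves the claim.

\emph{Step 3: almost orthogonality.}
Let $e_k:S'\to\mathcal M$ have $C^2$ norm at most one, and consider the linear
map
\[
\mathcal T:(z_k)\longmapsto\sum_{Q_k\subset J}z_k\,\cR(t_k,0)e_k .
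\]
Its norm from $\ell^1$ to $L^\infty(S,\mathcal M)$ is at most one. Choose
$\chi\in C_c^\infty(S')$ with $\chi\geq0$ and $\chi=1$ on $S$. For $k\geq k'$,
\[
\Big|\int\chi\,\langle\cR(t_{k'},0)e_{k'},\cR(t_k,0)e_k\rangle\,\dd s\Big|
=\Big|\int\chi\,e^{2\pi\ii(k-k')\sigma\vartheta}
\langle e_{k'},\mathcal A(t_k,t_{k'})e_k\rangle\,\dd s\Big| .
\]
We integrate by parts twice when $\sigma(k-k')\geq1$. By
Lemma~\ref{lem:good}(i), \eqref{eq:xi} and \eqref{eq:R}, this quantity is at
most $C(1+\sigma(k-k'))^{-2+2/q}$. Since $q\geq4$, Schur's test shows that
$\mathcal T$ has norm at most $C\sigma^{-1/2}$ from $\ell^2$ to
$L^2(S,\mathcal M)$. By the Riesz--Thorin theorem, its norm from $\ell^p$ to
$L^q(S,\mathcal M)$ is at most $C\sigma^{-1/q}$.

\emph{Step 4: summation.}
Apply this with $z_k=\|c_k\|_{C^2(S')}$ and $z_ke_k=c_k$. Since $q/p=q-1$,
\eqref{eq:cells} and \eqref{eq:ck} give
\begin{align*}
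\int_S\|y(J)\|^q\,\dd s
&\leq\frac C\sigma\Big(\sum_{Q_k\subset J}|\hat u_k(M)|^p\Big)^{q-1}
+C\tau(J)^{q-1}\\
&\leq C\tau(J)^{q-2}
\Big(\frac1\sigma\sum_{Q_k\subset J}\tau_k^{2-q}|\hat u_k(M)|^q+\tau(J)\Big).
\end{align*}
The second line is H\"older's inequality. It remains to sum over $J\in\cP$ and
to use \eqref{eq:sigma}.
\end{proof}

\subsection{A change of time}

Fix an integer $K_0\geq1$. The letters $K,L,L'$ denote elements of
$\{K_0,2K_0,4K_0,\dots\}$. We group the levels into the blocks
\[
\cB_{K_0}=\{n:1\leq n<2K_0\},\qquad
\cB_K=\{n:K\leq n<2K\}\quad(K>K_0).
\]
Let $P_K$ be the projection onto the levels in $\cB_K$. We put
$K\vee L=\max\{K,L\}$ and $\rho_{KL}=\min\{K/L,L/K\}$. A real sequence $f$ is
identified with a diagonal operator. We call it \emph{admissible} if it is
bounded and $|f_m-f_l|\leq|m-l|$ for all $l,m$.

\begin{lem}\label{lem:clock}
For almost every $s\in S$ there is a finite measure $\mu=\mu_s$ on $[0,T]$,
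without atoms, such that
\begin{equation}\label{eq:mass}
\int_S\mu_s([0,T])\,\dd s\leq CK_0^{\gamma-1}\|u\|_p^p
\end{equation}
and the following holds. If $Z=X$, or $Z=fX-Xf$ with $f$ admissible, then
\begin{equation}\label{eq:holder}
\|P_KZ[I]P_L\|\leq C\rho_{KL}^{3/2}\big((K\vee L)\,\mu(I)\big)^{2/3}
\quad\text{whenever}\quad(K\vee L)\,\mu(I)\leq1 .
\end{equation}
\end{lem}

\begin{proof}
Define
\[
N_K(I)=\Big(\sum_{m\in\cB_K}\sum_{l<m}(m-l)^{-1/2}|x_{lm}[I]|^q\Big)^{1/q}.
\]

\emph{Step 1: operator norms.}
We show that
\begin{equation}\label{eq:block}
\|P_KZ[I]P_L\|\leq C\rho_{KL}^{3/2}N_{K\vee L}(I).
\end{equation}
Since $Z^*=\pm Z$, we may assume $L\leq K$. The diagonal of $Z$ vanishes, and
for $l<m$
\[
|Z_{lm}[I]|=|Z_{ml}[I]|\leq\frac{l}{m(m-l)}\,|x_{lm}[I]| .
\]
By H\"older's inequality, the sum of the moduli of the entries in any row or
column of $P_KZ[I]P_L$ is at most
$N_K(I)\big(2\sum_{r\geq1}r^{-(p+1)/2}\big)^{1/p}$. The series converges because
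$p>1$. Schur's test gives \eqref{eq:block} when $L\geq K/2$.

If $L\leq K/4$, the block has at most $2KL$ entries, and they all have
$K/2\leq m-l\leq2K$. Its Hilbert--Schmidt norm is then at most
\[
CLK^{-2}(KL)^{1/2-1/q}K^{1/(2q)}N_K(I)\leq C(L/K)^{3/2}N_K(I).
\]

\emph{Step 2: definition of $\mu$.}
For $j\geq0$, let $h_{K,j}=2^{-j}K^{-\gamma}$. Let $\cP_{K,j}$ consist of the
preimages of the intervals $[ih_{K,j},(i+1)h_{K,j})$, $i\geq0$, under the map
$t\mapsto\tau([0,t])$. We discard those with $\tau(J)=0$. Since $m<2K$ on
$\cB_K$, Lemma~\ref{lem:edge} applies and gives
\begin{equation}\label{eq:NK}
\sum_{J\in\cP_{K,j}}\int_SN_K(J)^q\,\dd s\leq Ch_{K,j}^{q-2}K^3\nu_K ,
\end{equation}
where
\[
\nu_K=\sum_{m\in\cB_K}\sum_{l<m}(m-l)^{-3/2}\nu(m^2-l^2)+K^{-3/2}\|u\|_p^p .
\]
For fixed $r=m-l$, the integers $m^2-l^2$ are distinct. Hence
$\sum_K\nu_K\leq C\|u\|_p^p$.

Let $\theta=2q/3-1$, so that $0<\theta<q-2$. Define the measures
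\[
\mu^K=\sum_{j\geq0}2^{j\theta}\sum_{J\in\cP_{K,j}}N_K(J)^q\,
\frac{\tau(\,\cdot\,\cap J)}{\tau(J)},\qquad
\mu=K_0^{\gamma-1}\Big(\tau+\sum_KK^{-\gamma}\mu^K\Big).
\]
By \eqref{eq:NK} and the identity $\gamma(q-1)=3$,
\[
\int_SK^{-\gamma}\mu^K([0,T])\,\dd s
\leq C\nu_K\sum_{j\geq0}2^{-j(q-2-\theta)}\leq C\nu_K .
\]
This proves \eqref{eq:mass}. In particular, for almost every $s$ the measure
$\mu$ is finite and absolutely continuous.

\emph{Step 3: chaining.}
Since $K^\gamma K_0^{1-\gamma}\leq K$, both $K^\gamma\tau(I)$ and $\mu^K(I)$ are
at most $K\mu(I)$. Suppose that $K\mu(I)\leq1$, so that $\tau(I)\leq h_{K,0}$.
Up to a $\tau$-null set, $I$ is a disjoint union of intervals $J\in\cP_{K,j}$
with $h_{K,j}\leq\tau(I)$, at most two for each $j$. Each of them satisfies
$N_K(J)^q\leq2^{-j\theta}\mu^K(I)$. The triangle inequality gives
\[
N_K(I)\leq C\big(K^\gamma\tau(I)\big)^{\theta/q}\mu^K(I)^{1/q}
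\leq C\big(K\mu(I)\big)^{2/3}.
\]
With \eqref{eq:block}, this proves \eqref{eq:holder}.
\end{proof}

\subsection{Growth of the energy in the new time}

We use the inequality of \citet{Young}, see also \citet[Chapter~6]{FV}. Let $Z$
and $v$ be absolutely continuous paths in finite dimensional normed spaces,
paired by a bilinear map of norm at most one. Let $\mu$ be a finite measure
without atoms. If $\|Z[J]\|\leq\alpha_1\mu(J)^{2/3}$ and
$\|v[J]\|\leq\alpha_2\mu(J)^{2/3}$ for all intervals $J\subset I$, then
\begin{equation}\label{eq:young}
\Big\|\int_I\dot Zv\,\dd t\Big\|
\leq\alpha_1\mu(I)^{2/3}\Big(\sup_I\|v\|+C\alpha_2\mu(I)^{2/3}\Big),
\end{equation}
with an absolute constant $C$.

\begin{lem}\label{lem:prop}
Let $s\in S$, and let $\mu$ be a finite measure without atoms that satisfies
\eqref{eq:holder}. Then
\[
\sup_{0\leq t\leq T}\|\Upsilon^{u,V}_t\|_{H^1_0\to H^1_0}
\leq CK_0\exp\big(C\mu([0,T])\big).
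\]
\end{lem}

\begin{proof}
We first work with the norm
\[
\|a\|_*=\sup_KK^{5/4}\|P_Ka\| .
\]
From \eqref{eq:crude} we get $\|P_K\dot XP_L\|\leq C\rho_{KL}^{3/2}|u|$. As
above, this follows from Schur's test if $\rho_{KL}\geq1/2$, and from the
Hilbert--Schmidt norm otherwise. Hence $\|\dot Xa\|_*\leq C|u|\,\|a\|_*$.

Let $a$ solve \eqref{eq:inter} with $\|a(0)\|_*<\infty$. By the Dyson series,
$\|a(t)\|_*$ is bounded on $[0,T]$, and $\|a[I]\|_*$ is at most a finite
multiple of $\int_I|u|$. We add to $\mu$ the measure
$|u|\,\dd t/(1+\int_0^T|u|)$. This preserves \eqref{eq:holder} and increases the
total mass by at most one.

Let $0<\delta'\leq\delta\leq1$ be constants, to be chosen below, and let
$I_0=[t_0,t_1]$ satisfy $\mu(I_0)\leq\delta'$. Put $A=\sup_{I_0}\|a\|_*$. Let
$D$ be the least number such that
\[
\|P_Ka[I]\|\leq DK^{-5/4}\big(K\mu(I)\big)^{2/3}
\quad\text{for all $K$ and all $I\subset I_0$ with }K\mu(I)\leq\delta .
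\]
By the preceding paragraph, $A$ and $D$ are finite.

\emph{Step 1: $D\leq CA$.}
Let $K\mu(I)\leq\delta$, and write
$P_Ka[I]=\sum_L\int_IP_K\dot XP_La\,\dd t$. For $L\leq K$, we apply
\eqref{eq:young} on $I$. For $L>K$, we cut $I$ into $L/K$ intervals of equal
measure and apply \eqref{eq:young} on each of them. By \eqref{eq:holder},
\[
K^{5/4}\|P_Ka[I]\|\leq C\big(K\mu(I)\big)^{2/3}(A+\delta^{2/3}D)
\Big(\sum_{L\leq K}(L/K)^{1/4}+\sum_{L>K}(K/L)^{7/4}\Big).
\]
Thus $D\leq C(A+\delta^{2/3}D)$, with $C$ independent of $\delta$. We fix
$\delta$ small enough to conclude that $D\leq CA$.

\emph{Step 2: $A\leq C\|a(t_0)\|_*$.}
For the lowest block, unitarity gives
\[
\|P_{K_0}a(t)\|\leq\|a(t_0)\|\leq CK_0^{-5/4}\|a(t_0)\|_* .
\]
For $K>K_0$, take the admissible sequence
$f_n=\min\{\max\{n-K/2,0\},K/2\}$. Set $Z=fX-Xf$ and
$F=\frac2K\langle a,fa\rangle$. Then
\[
\|P_Ka\|^2\leq F\leq CK^{-5/2}\|a\|_*^2,\qquad
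\dot F=\frac2K\sum_{L,L'}\langle P_La,\dot ZP_{L'}a\rangle .
\]
Only the pairs with $M:=L\vee L'\geq K/2$ contribute. For such a pair and
$t\in I_0$, cut $[t_0,t]$ into $M$ intervals $J$ of equal measure, so that
$M\mu(J)\leq\delta'$. On each of them we apply \eqref{eq:young}, taking for $v$
the rank one operator built from $P_La$ and $P_{L'}a$, with the trace norm. By
\eqref{eq:holder} and Step~1,
\[
\Big|\int_J\langle P_La,\dot ZP_{L'}a\rangle\,\dd t\Big|
\leq C\delta'^{2/3}\rho_{LL'}^{3/2}(LL')^{-5/4}A^2
=C\delta'^{2/3}\rho_{LL'}^{1/4}M^{-5/2}A^2 .
\]
Summing over the intervals and over the pairs, with $M$ dyadic, we find
\[
|F(t)-F(t_0)|\leq\frac CK\,\delta'^{2/3}A^2\sum_{M\geq K/2}M^{-3/2}
\leq C\delta'^{2/3}K^{-5/2}A^2 .
\]
Hence $A^2\leq C\|a(t_0)\|_*^2+C\delta'^{2/3}A^2$. We fix $\delta'$ small enough
to absorb the last term.

\emph{Step 3: return to $H^1_0$.}
Cover $[0,T]$ by at most $1+\mu([0,T])/\delta'$ consecutive intervals $I_0$. By
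Step~2, the propagator $U(t)$ of \eqref{eq:inter} has norm at most
$\Gamma=C\exp(C\mu([0,T]))$ for $\|\cdot\|_*$. As it is also unitary,
\[
\frac KL\|P_KU(t)P_L\|\leq\frac KL\min\big\{1,\Gamma(L/K)^{5/4}\big\}
\leq\Gamma\rho_{KL}^{1/4}.
\]
By Schur's test, $U(t)$ has norm at most $C\Gamma$ for
$(\sum_KK^2\|P_Ka\|^2)^{1/2}$. Since $n/2\leq K\leq K_0n$ for $n\in\cB_K$, its
norm on $H^1_0$ is at most $CK_0\Gamma$. Finally,
$\Upsilon^{u,V}_t=Y(t,0)U(t)$.
\end{proof}

\subsection{End of the proof}

If $p=4/3$, take $K_0=1$. If $p<4/3$, then $1-\gamma=4-3p>0$, and we take
\[
K_0=\big\lceil(1+\|u\|_p)^{p/(4-3p)}\big\rceil,
\qquad\text{so that}\qquad K_0^{\gamma-1}\|u\|_p^p\leq1 .
\]
Let $\varepsilon'>0$. By \eqref{eq:mass} and Markov's inequality,
$\mu_s([0,T])\leq CK_0^{\gamma-1}\|u\|_p^p/\varepsilon'$ outside a subset of $S$
of measure at most $\varepsilon'$. For these $s$, Lemma~\ref{lem:prop} gives the
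bound \eqref{eq:upper} for the times $t\leq T$, with a constant that depends on
$\varepsilon'$ but not on $T$. The set of $s$ for which this bound fails at some
time $t\leq T$ increases with $T$. Hence \eqref{eq:upper} holds on $S$ outside a
set of measure at most $\varepsilon'$.

By Lemma~\ref{lem:good}, finitely many intervals $S$ cover $\Sigma$ up to a set
of measure $\varepsilon/2$. They do not depend on $u$. Choosing $\varepsilon'$
small enough proves Theorem~\ref{thm:upper}. \hfill$\square$

\section{PROOF OF THEOREM \ref{thm:lower}}\label{sec:lower}

\subsection{A robust transition}

Since $W$ is not constant, there is an integer $r\geq1$ such that
$W_r=\langle W\cos(r\,\cdot)\rangle\neq0$. By \eqref{eq:eigf},
$w_{n,n+r}\to W_r$ uniformly on bounded subsets of $\cV$. For $n\geq3$, put
\[
M=(n+r)^2-n^2,\qquad T=n^3,\qquad B=n^{-3}\log n .
\]
On the interval $|t|\leq2T\log n$, define the pulse
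\begin{equation}\label{eq:pulse}
u_n=g\cos\Theta,\qquad g(t)=\frac{2B}{|W_r|}\sech(t/T),\qquad
\Theta(t)=Mt-BT\log\cosh(t/T).
\end{equation}
It does not depend on $V$.

\begin{lem}\label{lem:step}
For every $R>0$ there are $C_R$ and $n_R$ such that the following holds for
$n\geq n_R$ and $V\in\cV$ with $\|V\|_{C^4}\leq R$. The solution driven by $u_n$
that starts from $\phi_n$ stays within $C_Rn^{-3/2}$ of the unit sphere of
$\operatorname{span}(\phi_n,\phi_{n+r})$. It ends within $C_Rn^{-3/2}$ of
$e^{\ii\zeta}\phi_{n+r}$ for some real $\zeta$.
\end{lem}

\begin{proof}
Let $w=w_{n,n+r}$, $\Omega=2Bw/|W_r|$ and $\Delta=\lambda_{n+r}-\lambda_n-M$.
Lemma~\ref{lem:asym} gives $|\Delta|T\leq C$, and $|\Omega|\geq B$ for large
$n$. Consider on $\R$ the two-level system
\[
\ii\dot c_1=\tfrac12\Omega\sech(t/T)\,c_2,\qquad
\ii\dot c_2=\big(\Delta+B\tanh(t/T)\big)c_2+\tfrac12\Omega\sech(t/T)\,c_1 ,
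\]
and a normalized solution with $c_2(-\infty)=0$. In the variable
$(1+\tanh(t/T))/2$, the function $c_1$ solves a hypergeometric equation. The
resulting formula of \citet{DK}, see also \citet{Hioe}, is
\[
|c_1(+\infty)|^2=
\frac{\cosh(\pi\Delta T)+\cos\big(\pi T\sqrt{\Omega^2-B^2}\big)}
{\cosh(\pi\Delta T)+\cosh(\pi BT)} .
\]
Since $BT=\log n$, this is at most $Cn^{-\pi}$. On $|t|\geq2T\log n$, the moduli
$|c_j|$ vary by at most the integral of $|\Omega|\sech(t/T)$ over this set,
which is $O(n^{-2}\log n)$. So the unit vector
\[
\Phi_0(t)=e^{-\ii\lambda_nt}\big(c_1\phi_n+c_2e^{-\ii\Theta}\phi_{n+r}\big)
\]
equals $\phi_n$ at the start of the pulse and $\phi_{n+r}$ at its end, up to
phases and errors $O(n^{-3/2})$.

It remains to compare $\Phi_0$ with a true solution. A direct computation gives
\[
(\ii\partial_t-H_V-u_nW)\Phi_0=-\sum_{k=-1}^2e^{-\ii E_kt}z_k(t)f_k,
\qquad E_k=\lambda_n+kM,
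\]
where
\[
f_{-1}=W\phi_n,\quad f_0=W\phi_{n+r}-w\phi_n,\quad
f_1=W\phi_n-w\phi_{n+r},\quad f_2=W\phi_{n+r},
\]
and $z_k=\frac12gc_je^{-\ii k(\Theta-Mt)}$, with $j=1$ for odd $k$ and $j=2$ for
even $k$. We have $|z_k|\leq CB$ and $|\dot z_k|\leq CB^2$.

For large $n$, the spectral support of $f_k$ is at distance at least one from
$E_k$. For $k=0,1$, the only eigenvalue near $E_k$ is $\lambda_{n+kr}$, and
$f_k$ is orthogonal to $\phi_{n+kr}$. For $k=-1,2$, we use \eqref{eq:asym} and
\[
n^2-M=(n-r)^2-2r^2,\qquad n^2+2M=(n+2r)^2-2r^2 .
\]
We may therefore set $\Phi_1=-\sum_ke^{-\ii E_kt}z_k\,(H_V-E_k)^{-1}f_k$. Then
\[
\|\Phi_1\|\leq CB,\qquad
\|(\ii\partial_t-H_V-u_nW)(\Phi_0+\Phi_1)\|\leq CB^2 .
\]
By Duhamel's formula, $\Phi_0$ differs from the solution with the same initial
value by at most $C(B+B^2T\log n)\leq Cn^{-3}\log^3n$ during the whole pulse.
\end{proof}

\subsection{Concatenation of the pulses}

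For $n_0\geq3$, let $u^{n_0}$ be the concatenation of the pulses $u_n$ with
$n=n_0,n_0+r,n_0+2r,\dots$. The pulse $u_n$ lasts $4n^3\log n$, and for every
finite $p\geq1$
\begin{equation}\label{eq:cost}
\sup|u_n|\leq Cn^{-3}\log n,\qquad \int|u_n|^p\,\dd t\leq Cn^{3-3p}\log^pn .
\end{equation}
For large $n$ it acts at times $t$ comparable to $n^4\log n$, so that $n$ is
comparable to $(t/\log t)^{1/4}$. This gives the pointwise bound on the control
in (a). For $p>4/3$, \eqref{eq:cost} shows that $\|u^{n_0}\|_p\to0$ as
$n_0\to\infty$.

Given $R$, choose $N_R\geq n_R$ with $C_R\sum_{n\geq N_R}n^{-3/2}\leq1/4$. Let
$\|V\|_{C^4}\leq R$. Consider a normalized solution of finite energy which, at
the start of a pulse $u_{n_1}$ with $n_1\geq N_R$, is within $1/4$ of
$\phi_{n_1}$. By unitarity, the errors in Lemma~\ref{lem:step} add up. So during
each pulse $u_n$ with $n\geq n_1$, the projection of the solution onto
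$\operatorname{span}(\phi_n,\phi_{n+r})$ has norm at least $1/2$. Consequently
\begin{equation}\label{eq:growth}
\|\partial_x\psi(t)\|^2\geq n^2/4-C\qquad\text{during the pulse }u_n ,
\end{equation}
where $C$ depends only on $R$.

To prove (a), fix $u=u^{n_0}$. Given $V$, let $R=\|V\|_{C^4}+1$, and let $t_1$
be the starting time of a pulse $u_{n_1}$ with $n_1\geq N_R$. Then
$\psi_0=(\Upsilon^{u,V}_{t_1})^{-1}\phi_{n_1}$ lies in $H^1_0$, and
\eqref{eq:growth} gives the required growth.

To prove (b), fix $n_0\geq\max\{3,N_R\}$, start from $\phi_{n_0}$, and switch
the control off after the last pulse with $n\leq N$. For large $N$,
\eqref{eq:growth} gives $G(u,V)\geq cN$ whenever $\|V\|_{C^4}\leq R$. By
\eqref{eq:cost},
\[
\|u\|_p^p\leq CN^{4-3p}\log^pN\quad(p<4/3),\qquad
\|u\|_{4/3}^{4/3}\leq C\log^{7/3}N .
\]
We take $N=c'(b/\log b)^{p/(4-3p)}$ in the first case and $N=\exp(c'b^{4/7})$ in
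the second, with $c'$ small. This proves Theorem~\ref{thm:lower}.
\hfill$\square$

\section{A PLANAR MOLECULE IN A BIASED FIELD}\label{sec:example}

\subsection{The model}

Consider the planar rotor studied by \citet{BCCa}, with an unknown constant bias
$s$ added to the field:
\begin{equation}\label{eq:rotor}
\ii\,\partial_t\psi=-\partial_x^2\psi+\big(s+u(t)\big)\cos(x)\,\psi,
\qquad x\in\R/2\pi\mathbf Z .
\end{equation}
On odd functions this is \eqref{eq:main} with $V_0=0$ and $V_1=W=\cos x$. Here
$\kappa=s^2/8$, so
\[
\lambda_{n+1}-\lambda_n=2n+1-\frac{s^2}{4n^3}+O(n^{-4}).
\]
We can take $r=1$, with $W_1=1/2$. The pulses \eqref{eq:pulse} become
\[
u_n(t)=\frac{4\log n}{n^3}\sech\Big(\frac t{n^3}\Big)
\cos\Big((2n+1)t-\log n\,\log\cosh\frac t{n^3}\Big).
\]

\subsection{The biases that give unbounded energy}

Let $\mathcal U(u)$ be the set of $s\in\R$ for which the solution of
\eqref{eq:rotor} that starts from $\sin x$ has unbounded energy.

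\begin{prop}
\begin{enumerate}
\item[(i)] If $u\in L^1$, then $\mathcal U(u)$ is empty.
\item[(ii)] If $1<p\leq4/3$, then $\mathcal U(u)$ has measure zero for every
$u\in L^p$. It contains $0$ for some controls of arbitrarily small $L^p$ norm.
\item[(iii)] If $4/3<p<\infty$, then $\mathcal U(u)$ contains a neighborhood of
$0$ for some controls of arbitrarily small $L^p$ norm.
\end{enumerate}
\end{prop}

\begin{proof}
Part (i) follows from \eqref{eq:L1}, and the first claim in (ii) from
Theorem~\ref{thm:upper}. For the rest, we use the following result of
\citet{BCCa} for $s=0$: if $p>1$, each $\phi_j$ can be steered to any
neighborhood of each $\phi_k$ by a control of arbitrarily small $L^p$ norm.

For the second claim in (ii), concatenate controls of norm at most
$2^{-n}\varepsilon$ that steer $\phi_n$ to within $2^{-n-1}$ of $\phi_{n+1}$,
for $n\geq1$. The solution passes within $1/2$ of every $\phi_n$.

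For (iii), let $R=\|\cos\|_{C^4}$ and choose $n_0\geq N_R$ so large that
$\|u^{n_0}\|_p<\varepsilon$. First apply a control of norm less than
$\varepsilon$ that, for $s=0$, steers $\phi_1$ to within $1/8$ of $\phi_{n_0}$.
By continuity in $s$, the final state is within $1/4$ of $\phi_{n_0}(s)$ for all
small $|s|$. Then apply $u^{n_0}$ and use \eqref{eq:growth}.
\end{proof}

Part (ii) shows that the exceptional set in Theorem~\ref{thm:upper} cannot be
removed.

\section{CONCLUSION AND OPEN PROBLEMS}

\subsection{Conclusion}

For the bilinear Schr\"odinger equation on an interval with $C^4$ potentials,
the norm that controls the energy depends on what is known about the system.
When the control may be tuned to the exact spectrum, it is the $L^1$ norm. When
one non-constant component of the static potential has an unknown amplitude, the
$L^{4/3}$ norm bounds the energy for most values of this amplitude. For a
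non-constant control potential, no norm with a larger exponent does. In
particular, the $L^2$ norm gives no such bound even for a typical potential.

\subsection{Open problems}

At $p=4/3$, the largest amplification that a control of norm $b$ can produce on
most of a parameter interval lies between $\exp(cb^{4/7})$ and $\exp(Cb^{4/3})$.
We do not know the exact rate. For $p<4/3$, our two bounds differ by a power of
$\log b$.

The exponent $4/3$ reflects the $n^{-3}$ sensitivity of the gaps. A rougher
potential $V_1$ can make the gaps more sensitive, and we expect a larger
critical exponent in that case. In higher dimension there is in general no
expansion such as \eqref{eq:asym}, and our proofs do not apply.

\end{document}
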